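# Learning General Parameterized Policies for Average Reward Constrained MDPs without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies infinite horizon average reward Constrained Markov Decision Processes (CMDPs) with general policy parameterization. Existing guarantees in this setting need an ergodic or unichain model. We replace that requirement by a bound on the span of the value functions in the policy class. Under smoothness and gradient domination, a critic-free policy gradient algorithm achieves regret and constraint violation $\tilde{\mathcal O}(\min\{\tau^{3/4}\sqrt T,\,T^{4/5}\})$ with high probability, up to the approximation error of the class. Here $\tau$ is a mixing time that is unknown to the learner and may be infinite. A matching lower bound shows that the regret is optimal in both $T$ and $\tau$, up to a factor $T^{o(1)}$.

## 1 Introduction

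In average reward Reinforcement Learning (RL), an agent follows a single trajectory in an unknown environment and is judged by its long-run performance. A CMDP adds a long-run constraint, such as an energy budget. When the state space is too large to store a model, one searches over a parameterized family of policies with a policy gradient (PG) method.

Bai, Mondal and Aggarwal [1] gave the first guarantee for this problem: expected regret and violation $\tilde{\mathcal O}(T^{4/5})$ in ergodic CMDPs with known mixing and hitting times. Xu et al. [2] reached the convergence rate $\tilde{\mathcal O}(T^{-1/2})$, and Satheesh and Aggarwal [3] obtained $\tilde{\mathcal O}(\sqrt T)$ regret and violation in unichain CMDPs. Both use a linear critic and pay for its approximation error. All three analyses need the state process to forget its starting point. This paper determines what can be achieved when it forgets slowly or never.

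| Work | Regret and violation | Dynamics | Critic error |
|---|---|---|---|
| [1] | $\tilde{\mathcal O}(T^{4/5})$ | Ergodic | No |
| [2] ($T\times$ convergence rate) | $\tilde{\mathcal O}(\sqrt T)$ | Ergodic | Yes |
| [3] | $\tilde{\mathcal O}(\sqrt T)$ | Unichain | Yes |
| **Theorem 2** | $\tilde{\mathcal O}(\min\{\tau^{3/4}\sqrt T,T^{4/5}\})$ | Bounded span | No |
| **Theorem 3** (regret lower bound) | $T^{-o(1)}\min\{\tau^{3/4}\sqrt T,T^{4/5}\}$ | Bounded span | – |

*Table 1: Average reward CMDPs with general parameterization. Policy approximation terms are omitted. The first three rows hide polynomial factors in mixing or hitting times.*

**Challenges and Contribution:** Our bound is of order $\sqrt T$ in the ergodic and unichain cases, with no critic. It stays sublinear with no mixing at all. It does not depend explicitly on the number of states, actions or parameters. There are four difficulties.

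- The bias of a PG estimator is usually bounded through mixing [1, 7]. We show that bounded span and smoothness give bias $\tilde{\mathcal O}(N^{-1/2})$ for trajectories of length about $N$ (Lemma 1).
- The rate in [1] is limited by its dual learning rate. We instead solve a linearized max-min problem at every update.
- The best trajectory length depends on $\tau$. We try all lengths and stop a trial as soon as it falls behind the best policy found so far.
- A lower bound must make gradients hard to learn while keeping the span constant. We build a nested function whose finer levels have smaller amplitudes and longer delays.

**Related work for unconstrained average reward RL:** With general parameterization and ergodicity, the $\tilde{\mathcal O}(T^{3/4})$ regret of [5] was improved to $\tilde{\mathcal O}(\sqrt T)$ in [6]. Tabular PG methods for multichain and weakly communicating models appear in [8, 9]. Naskar et al. [4] showed that the usual assumptions on the policy class are degenerate when imposed on all of $\mathbb R^d$. We therefore use a weaker condition that allows bounded parameter sets (Remark 1).

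**Related work for constrained RL:** Average reward CMDPs have been studied in tabular [10, 11] and linear [12] models. An efficient $\tilde{\mathcal O}(\sqrt T)$ algorithm is known for weakly communicating tabular CMDPs [13]. We pass from the Lagrangian to the violation by the duality argument of [1, 14], and our linearized update resembles that of [15].

Several other tools are borrowed. The recursive gradient estimator follows [16, 17], and normalized steps under gradient domination follow [6, 18]. Stopping trials by their realized reward is in the spirit of [19]. The dyadic variance recursion in Lemma 1 is from [20]. The lower bound adapts the zero-chain technique of [21, 22].

## 2 Formulation

A CMDP consists of finite sets $\mathcal S,\mathcal A$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a cost $c:\mathcal S\times\mathcal A\to[-1,1]$, an unknown kernel $P$ and an initial distribution. For a stationary policy $\pi$ and $g\in\{r,c\}$, let
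$$J_g^\pi=\lim_{n\to\infty}\frac1n\mathbf E\sum_{t<n}g(s_t,a_t).$$
The goal is to maximize $J_r^\pi$ subject to $J_c^\pi\ge0$. Let $J^*$ be the supremum of $x$ over points $(x,y)$ with $y\geq0$ in the convex hull of the pairs $(J_r^\pi,J_c^\pi)$. It is at least the value of every feasible stationary policy. In an ergodic CMDP these pairs form a convex set, so $J^*$ is the benchmark of [1]. Along the learner's single trajectory, define
$$\mathrm{Reg}_T=\sum_{t<T}\big(J^*-r(s_t,a_t)\big),\qquad \mathrm{Vio}_T=-\sum_{t<T}c(s_t,a_t).$$

The policy class is $\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^d$ is closed and convex. Write $J_g(\theta)=J_g^{\pi_\theta}$ and $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$.

**Assumption 1.** There are $G,B,L>0$ such that the following holds on the $1/G$-neighborhood $\Theta^+$ of $\Theta$. The policies are positive and differentiable, $\|\psi_\theta\|\le G$, $\psi_\theta$ is $B$-Lipschitz in $\theta$, and $J_r,J_c$ are $L$-smooth.

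**Assumption 2 (Bounded span).** There is $H\ge1$ such that, for all $\theta\in\Theta^+$ and $g\in\{r,c\}$, some $V_g^\theta:\mathcal S\to[0,H]$ satisfies
$$J_g(\theta)+V_g^\theta(s)=\sum_a\pi_\theta(a|s)\Big[g(s,a)+\sum_{s'}P(s'|s,a)V_g^\theta(s')\Big]\quad\text{for all }s.$$

This assumption replaces ergodicity. It permits periodicity, transient states, and several recurrent classes with equal gains.

**Definition 1.** Let $\bar P_N^\theta=\frac1N\sum_{t<N}(P^{\pi_\theta})^t$. The mixing time $\tau$ is the least positive integer such that, for all $N\ge\tau$ and $\theta\in\Theta^+$, any two rows of $\bar P_N^\theta$ are within total variation distance $1/2$. If there is no such integer, $\tau=\infty$.

By Lemma 8, $\tau$ is finite in the settings of [1–3], and a finite $\tau$ implies Assumption 2.

## 3 Proposed Algorithm

**Assumption 3 (Slater condition).** Some policy has $J_c^\pi\ge\delta$, where $\delta\in(0,1]$.

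The learner knows $T\ge2$ and $H,G,B,L,\delta$. Let $J_{\mathrm L}(\theta,\lambda)=J_r(\theta)+\lambda J_c(\theta)$. With the two signals $f_0=\delta r/3$ and $f_1=(\delta r+2c)/3$, we maximize
$$\Phi(\theta)=\min_{f\in\{f_0,f_1\}}J_f(\theta)=\frac\delta3\min_{0\le\lambda\le2/\delta}J_{\mathrm L}(\theta,\lambda).$$
Both signals are bounded by $1$ and inherit the constants $H$ and $L$. Every estimate below is formed for both.

The algorithm works in the coordinates $\Gamma\theta$, where $\Gamma=\max\{G,\sqrt B,\sqrt{L/H}\}$. In the algorithm and its analysis we may thus take $G=B=1$ and $L=H$, with the assumptions valid within distance $1$ of $\Theta$. Put $\ell=\lceil10\log_2T\rceil$. The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide only absolute constants and fixed powers of $\ell$.

A *block* is a sequence of $\ell N$ consecutive steps under one policy $\pi_\theta$, indexed from $0$. Let $(w_t)$ be the law of a sum of $\ell$ independent uniform variables on $\{0,\dots,N-1\}$. Given a second parameter $\theta^-$, define on a block
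$$Y_f=\sum_tw_tf(s_t,a_t),\qquad S_\theta=\sum_t\psi_\theta(s_t,a_t),\qquad W=\prod_t\frac{\pi_{\theta^-}(a_t|s_t)}{\pi_\theta(a_t|s_t)}.$$
For a baseline $\bar J_f$, our estimators of a gradient and of a gradient difference are
$$X_f=(Y_f-\bar J_f)S_\theta,\qquad X_f'=(Y_f-\bar J_f)(S_\theta-WS_{\theta^-}).$$

To *score* a parameter for $n$ steps means to play it for $n$ steps and return the smaller of the empirical means of $f_0$ and $f_1$. Let $D_n=10H\sqrt{\ell n}$. Let $\mathcal C_n$ be the set of triples $(\nu,N,q)$ with $\nu,\sqrt N,q\in\{1,2,4,\dots\}$ and
$$3\ell^3\nu^2q^2N^{5/2}\le n.$$

**Algorithm 1 (Adaptive Max-Min Policy Gradient).** Choose any $\vartheta_1\in\Theta$. Until $T$ steps have elapsed, run the following phase for $n=1,2,4,\dots$

1. Score $\vartheta_n$ for $n$ steps, obtaining $\hat\Phi$.
2. For each triple in $\mathcal C_n$, run a *trial*: execute Algorithm 2 from $\vartheta_n$, then score its output for $n$ steps. Abandon the trial as soon as $\sum_t(\hat\Phi-f(s_t,a_t))>3D_n$ for some $f$, where the sum runs over the trial so far.
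3. Let $\vartheta_{2n}$ have the highest score among $\vartheta_n$ and the outputs of the completed trials.

**Algorithm 2 (Ascent from $\theta$ with parameters $\nu,N,q$).** Set $\gamma=1/(\ell q\sqrt N)$, $\eta=\gamma/\nu$ and $K=\nu\ell^2\sqrt N$. Repeat the following epoch $K$ times, then output $\theta$.

1. Play $\pi_\theta$ for $q^2N$ steps. Set $\bar J_f$ and $\hat J_f$ to the empirical mean of $f$.
2. Play $q^2N$ blocks. Set $\omega_f$ to the average of $X_f$.
3. For $i=1,\dots,q$:
   - Set $\theta^-\leftarrow\theta$ and
   $$\theta\leftarrow\arg\max_{\theta'\in\Theta,\ \|\theta'-\theta^-\|\le\gamma}\ \min_f\big[\eta\hat J_f+\langle\omega_f,\theta'-\theta^-\rangle\big].\tag{1}$$
   - Add $\langle\omega_f,\theta-\theta^-\rangle$ to $\hat J_f$.
   - If $i<q$, play $qN$ blocks with $\pi_\theta$ and add the average of $X_f'$ to $\omega_f$.

Problem (1) is convex, and the estimates occupy $\mathcal O(d)$ memory. Every phase that starts has $n\le T$, so $|\mathcal C_n|\le\ell^3$. For a triple in $\mathcal C_n$, Algorithm 2 takes at most $3K\ell q^2N^2\le n$ steps and makes $Kq\le\sqrt{\ell n/3}$ updates.

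Let $F_s(\theta)$ be the mean of $Y_f$ for a block that starts at $s$ under $\pi_\theta$. The next two lemmas use only Assumptions 1 and 2.

**Lemma 1.** Let $\ell N\le T$. For every state $s$ and $\theta\in\Theta$,
$$\|\nabla F_s(\theta)-\nabla J_f(\theta)\|\lesssim H/\sqrt N.$$
If $N\ge\tau$, the left side is at most $6H/T^3$.

Below, $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable or vector.

**Lemma 2.** Let $\theta,\theta^-\in\Theta$ satisfy $\|\theta-\theta^-\|\le\gamma\le1/(\ell\sqrt N)$. Let $\bar J_f$ be a constant with $|\bar J_f-J_f(\theta)|\lesssim H/\sqrt N$. For a block starting at $s$,
$$\mathbf EX_f=\nabla F_s(\theta),\qquad \mathbf EX_f'=\nabla F_s(\theta)-\nabla F_s(\theta^-),$$
$$\|X_f\|_\ell\lesssim H,\qquad\|X_f'\|_\ell\lesssim H\sqrt N\gamma .$$

## 4 Global Convergence Analysis

Call $u$ *feasible* at $\theta$ if $\theta+tu\in\Theta$ for all small $t>0$. The next assumption and Lemma 3 are stated in the original coordinates.

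**Assumption 4 (Gradient domination).** There are $\kappa,\varepsilon\ge0$ such that every $\theta\in\Theta$ has a feasible direction $u$ with $\|u\|\le\kappa$ and
$$J_{\mathrm L}(\theta,\lambda)+\langle\nabla_\theta J_{\mathrm L}(\theta,\lambda),u\rangle\ge J^*-\varepsilon\qquad\text{for }\lambda\in\{0,2/\delta\}.$$

The learner knows neither $\kappa$ nor $\varepsilon$. This condition is weaker than those of [1], whose unprojected updates correspond to $\Theta=\mathbb R^d$.

**Lemma 3.** Let the CMDP be ergodic, $\Theta=\mathbb R^d$ and $\|\psi_\theta\|\le G$. Suppose, as in [1], that the Fisher matrix is at least $\mu_FI$ and the transferred compatible approximation error is at most $\epsilon_{\rm bias}$. Then Assumption 4 holds with $\kappa=G/\mu_F$ and $\varepsilon=\sqrt{\epsilon_{\rm bias}}$.

**Remark 1.** On $\Theta=\mathbb R^d$, conditions of this kind force every policy in the class to be $\varepsilon$-optimal [4, Theorem 3.5]. This applies to the assumptions of [1] and to ours. On bounded sets, Assumption 4 has no such consequence.

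For example, in an ergodic CMDP let $\Theta$ consist of all tabular policies with probabilities at least $p>0$. Fix $\pi^\circ\in\Theta$, and let $d^\pi$ be the stationary distribution of $\pi$. As in the analysis of direct parameterization in [23], the direction
$$u(s,\cdot)=\frac{d^{\pi^\circ}(s)}{d^\pi(s)}(\pi^\circ-\pi)(\cdot|s)$$
is feasible and gives $J_g^\pi+\langle\nabla J_g^\pi,u\rangle=J_g^{\pi^\circ}$. Thus $\varepsilon\to0$ as $p\to0$, although $\Theta$ contains nearly worst policies. The instances of Theorem 3 are further non-degenerate examples.

Define
$$\chi=\max\{1,\kappa\Gamma\},\qquad z=\frac\delta3(J^*-\varepsilon),\qquad\mathcal E(n)=\min\{\tau^{3/4}n^{-1/2},\,n^{-1/5}\}.$$
Call a triple in $\mathcal C_n$, $n\le T$, *admissible* if $\nu\ge\chi$ and either $q=1$ or $N\ge\tau$. Assumptions 1–4 are in force from now on.

**Lemma 4.** Run Algorithm 2 with an admissible triple from any state. With probability at least $1-4T^{-9}$, at every use of (1) and for both $f$,
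$$|\hat J_f-J_f(\theta^-)|+\|\omega_f-\nabla J_f(\theta^-)\|\lesssim H\gamma .$$

**Lemma 5.** There is a deterministic $\xi$ with $0\le\xi\lesssim H\nu\gamma$ such that, on the event of Lemma 4, every update satisfies
$$\Phi(\theta)\ge(1-\eta)\Phi(\theta^-)+\eta(z-\xi).$$

Applying Lemma 5 to one well-chosen triple in each phase gives global convergence.

**Theorem 1.** With probability at least $1-1/T$, every phase $n$ that starts satisfies $z-\Phi(\vartheta_n)\lesssim H\chi^2\mathcal E(n)$. Consequently,
$$J^*-J_r(\vartheta_n)\le\varepsilon+\tilde{\mathcal O}\big(H\chi^2\mathcal E(n)/\delta\big),\qquad -J_c(\vartheta_n)\le\delta\varepsilon+\tilde{\mathcal O}\big(H\chi^2\mathcal E(n)\big).$$

## 5 Regret and Violation Analysis

The stopping rule prevents any trial from doing much worse than $\vartheta_n$, even if its gradient estimates are useless. Theorem 1 therefore controls the whole trajectory.

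**Theorem 2.** Under Assumptions 1–4, with probability at least $1-1/T$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le T\varepsilon+\tilde{\mathcal O}\Big(\frac{H\chi^2}{\delta}\min\big\{\tau^{3/4}\sqrt T,\ T^{4/5}\big\}\Big),$$
$$\mathrm{Vio}_T\le T\delta\varepsilon+\tilde{\mathcal O}\Big(H\chi^2\min\big\{\tau^{3/4}\sqrt T,\ T^{4/5}\big\}\Big).$$
The same bounds hold in expectation.

In the setting of [1], Lemmas 3 and 8 give exactly its approximation terms, $T\sqrt{\epsilon_{\rm bias}}$ and $T\delta\sqrt{\epsilon_{\rm bias}}$. The remaining terms are $\tilde{\mathcal O}(\chi^2t_{\rm mix}^{7/4}\sqrt T/\delta)$, with no dependence on the hitting time $t_{\rm hit}\ge|\mathcal S|$. The next result shows that the exponents in the regret bound cannot be lowered under Assumptions 1–4.

**Theorem 3.** Fix $\beta\in(0,2/5]$ and let $T$ be sufficiently large. For every learning algorithm, there are a two-action CMDP and a policy class of dimension $T^{o(1)}$ with the following properties. Assumptions 1–4 hold with $H=G=B=4$ and $L=\kappa=\delta=1$, the mixing time is $\tau\le T^\beta$, and
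$$\mathbf E[\mathrm{Reg}_T]\ge T^{\frac12+\frac{3\beta}4-o(1)},\qquad T\varepsilon\le4e^{-\sqrt{\ln T}}\,\mathbf E[\mathrm{Reg}_T].$$

The algorithm in Theorem 3 may play policies outside the class. The second inequality says that approximation error accounts for a vanishing share of the regret. Taking $\beta=2/5$ gives the lower bound $T^{4/5-o(1)}$.

## 6 Conclusions

Under bounded span, smoothness and gradient domination, the minimax regret is $\min\{\tau^{3/4}\sqrt T,T^{4/5}\}$, up to subpolynomial factors and approximation error. One algorithm attains this rate for both regret and violation without knowing $\tau$. We do not claim that the dependence on $H,\chi,\delta$ is optimal, and the lower bound concerns regret only. It remains open whether the known span bound over the whole class can be replaced by a bound for an optimal policy alone.

## A Proofs for Lemmas in Section 3

Fix $f\in\{r,c,f_0,f_1\}$ and $\theta\in\Theta$. Write $J=J_f$ and $V=V_f^\theta$, and define
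$$\zeta_t=f(s_t,a_t)-J(\theta)+V(s_{t+1})-V(s_t),\qquad A(s,a)=\mathbf E[\zeta_t\mid s_t=s,a_t=a].\tag{2}$$
Both are bounded by $3H$. Assumption 2 gives $\sum_a\pi_\theta(a|s)A(s,a)=0$, so the $\zeta_t$ are martingale differences under $\pi_\theta$.

Let $h=\|\theta'-\theta\|\le1$. At each state, Assumption 1 gives
$$\sum_a|\pi_{\theta'}-\pi_\theta|\le h,\qquad\sum_a|\pi_{\theta'}-\pi_\theta-\langle\nabla\pi_\theta,\theta'-\theta\rangle|\le h^2,\qquad\Big|\frac{\pi_{\theta'}}{\pi_\theta}-1\Big|\le2h.\tag{3}$$
The first bound integrates $\sum_a\|\nabla\pi\|\le1$. The second integrates $\sum_a\|\pi_{\theta'}\psi_{\theta'}-\pi_\theta\psi_\theta\|\le2h$. The third uses $e^h-1\le2h$.

Let $\mathbf E$ and $\mathbf E'$ denote expectations under $\pi_\theta$ and $\pi_{\theta'}$ from the same state. Summing (2) and using Assumption 2 at $\theta'$ gives
$$\Big|\mathbf E'\sum_{t<n}\sum_a(\pi_{\theta'}-\pi_\theta)(a|s_t)A(s_t,a)-n\big(J(\theta')-J(\theta)\big)\Big|\le2H.\tag{4}$$
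Dividing by $n$ and letting $n\to\infty$ shows that $\|\nabla J(\theta)\|\le3H$.

Convolution with a probability distribution increases neither the maximum nor the variation of a sequence. Hence $w_t\le1/N$ and $\sum_{t\in\mathbb Z}|w_t-w_{t-1}|\le2/N$. Summation by parts yields
$$Y_f-J(\theta)=\sum_tw_t\zeta_t+R,\qquad|R|\le2H/N.\tag{5}$$

### A.1 Proof of Lemma 1

Fix a unit vector $u$ and set
$$\phi(s)=\sum_a\langle\nabla\pi_\theta(a|s),u\rangle A(s,a)-\langle\nabla J(\theta),u\rangle,\qquad Z_n=\sum_{t<n}\phi(s_t).$$
Let $m_n$ and $v_n$ be the maxima over starting states of $|\mathbf EZ_n|/\sqrt n$ and $\|Z_n\|_2/\sqrt n$, under $\pi_\theta$. Note that $v_1\le6H$. We bound these two quantities in terms of each other.

Take $\theta'=\theta+hu$ with $h=1/(\ell\sqrt n)$. By (3), (4) and smoothness,
$$|\mathbf E'Z_n|\le2H/h+4Hnh\le3H\ell\sqrt n .$$
Let $\Lambda$ be the likelihood ratio of $n$ steps under $\pi_{\theta'}$ against $\pi_\theta$. Each of its factors has conditional mean one, so (3) gives $\mathbf E\Lambda^2\le(1+4h^2)^n\le e^{4/\ell^2}$. Thus $\|\Lambda-1\|_2\le3/\ell$. Applying Cauchy–Schwarz to $\mathbf E'Z_n-\mathbf EZ_n=\mathbf E[(\Lambda-1)Z_n]$ gives
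$$m_n\le3H\ell+3v_n/\ell.\tag{6}$$

Splitting $Z_{2n}$ into halves and using the Markov property gives $v_{2n}^2\le v_n^2+v_nm_n$. Hence $v_{2n}\le v_n+m_n/2$, and by (6),
$$v_{2n}+H\ell^2\le\Big(1+\frac3{2\ell}\Big)(v_n+H\ell^2).$$
For powers of two $n\le2^\ell$, it follows that $v_n=\mathcal O(H\ell^2)$ and then $m_n=\mathcal O(H\ell)$. Splitting any $n\le T$ according to its binary expansion, we obtain
$$|\mathbf EZ_n|=\mathcal O(H\ell\sqrt n).\tag{7}$$

The likelihood ratio formula and $\mathbf ES_\theta=0$ give $\nabla F_s(\theta)=\mathbf E[(Y_f-J(\theta))S_\theta]$. The scores and the $\zeta_t$ are martingale differences for the same filtration, so products at different times have mean zero. By (5),
$$\langle\nabla F_s(\theta)-\nabla J(\theta),u\rangle=\sum_tw_t\mathbf E\phi(s_t)+\mathbf E[R\langle S_\theta,u\rangle].$$
Summation by parts and (7) bound the first term by $\frac2N\mathcal O(H\ell\sqrt{\ell N})$. The second is at most $\frac{2H}N\sqrt{\ell N}$. This proves the first claim.

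Now let $N\ge\tau$ and $f^\theta(s)=\sum_a\pi_\theta(a|s)f(s,a)$. Then $F_s(\theta)=((\bar P_N^\theta)^\ell f^\theta)(s)$. Each application of $\bar P_N^\theta$ at least halves the span and preserves the stationary mean $J(\theta)$. Hence $|F_s-J|\le2T^{-10}$ on $\Theta^+$.

The law of a block is $\ell N$-Lipschitz in $\theta$ for the $L^1$ distance. The sum $S_\theta$ is bounded by $\ell N$ and is $\ell N$-Lipschitz. Therefore $F_s$ is $2T^2$-smooth. A finite difference with step $h=T^{-5}$ gives
$$\|\nabla F_s(\theta)-\nabla J(\theta)\|\le4T^{-10}/h+(2T^2+H)h/2\le6H/T^3.\qquad\square$$

### A.2 Proof of Lemma 2

The means follow from the likelihood ratio formula and a change of measure. Put $p=3\ell$. By Lemma 6 and (5),
$$\|S_\theta\|_p\lesssim\sqrt N,\qquad\|Y_f-\bar J_f\|_p\lesssim H/\sqrt N .$$

The partial products $W_t$ of $W$ form a martingale with $|W_{t+1}-W_t|\le2\gamma W_t$. Lemma 6 gives $\|W_t\|_p^2\le(1+4p\gamma^2)^{\ell N}\le e^{12}$, and then $\|W-1\|_p\lesssim\sqrt N\gamma$. Finally,
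$$S_\theta-WS_{\theta^-}=(1-W)S_\theta+W(S_\theta-S_{\theta^-}),\qquad\|S_\theta-S_{\theta^-}\|\le\ell N\gamma .$$
Hölder's inequality gives both moment bounds. $\square$

## B Proofs for the Global Convergence Analysis

### B.1 Proof of Lemma 3

Let $\mathcal I$ be the Fisher matrix at $\theta$ and let $\omega^*=\mathcal I^{-1}\nabla_\theta J_{\mathrm L}(\theta,\lambda)$. Let $A_{\mathrm L}$ be the advantage of $\pi_\theta$ for $r+\lambda c$. Write $\mathbf E_*$ for expectation under the stationary state-action law of an optimal policy $\pi^*$. The transferred error condition of [1] reads
$$\mathbf E_*(\langle\psi_\theta,\omega^*\rangle-A_{\mathrm L})^2\le\epsilon_{\rm bias}\qquad\text{for all }\lambda\in[0,2/\delta].$$

Take $u=\mathcal I^{-1}\mathbf E_*\psi_\theta$. It has norm at most $G/\mu_F$ and does not depend on $\lambda$. The performance difference identity [1, Lemma 4] states that $\mathbf E_*A_{\mathrm L}=J^*+\lambda J_c^{\pi^*}-J_{\mathrm L}(\theta,\lambda)$. Since $J_c^{\pi^*}\ge0$,
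$$\langle\nabla_\theta J_{\mathrm L},u\rangle=\mathbf E_*\langle\psi_\theta,\omega^*\rangle\ge J^*-J_{\mathrm L}(\theta,\lambda)-\sqrt{\epsilon_{\rm bias}}.\qquad\square$$

### B.2 Proof of Lemma 4

Fix $f$ and an epoch with initial parameter $\theta_0$. By (2) and Lemma 6, outside an event of probability $T^{-10}$,
$$|\bar J_f-J_f(\theta_0)|\lesssim H/(q\sqrt N)=H\ell\gamma .$$
Condition on a history up to the end of step 1 for which this holds. All iterates of the epoch are within $q\gamma\le1/\sqrt N$ of $\theta_0$, and $J_f$ is $3H$-Lipschitz. Thus Lemma 2 applies to every block.

Subtract from each block estimator its conditional mean at the start of the block. This writes $\omega_f-\nabla J_f(\theta^-)$ as a martingale plus a bias.

The martingale has $q^2N$ increments from step 2, each with $L^\ell$ norm $\lesssim H/(q^2N)$. It has at most $q^2N$ increments from step 3, each with norm $\lesssim H\sqrt N\gamma/(qN)\le H/(q^2N)$. By Lemma 6, its norm is $\lesssim H/(q\sqrt N)$ outside an event of probability $T^{-10}$.

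The true gradients telescope, so the bias is at most $2q-1$ times the bound in Lemma 1. If $q=1$, this is $\lesssim H/\sqrt N\lesssim H\gamma$. If $N\ge\tau$, it is at most $12qH/T^3\lesssim H\gamma$, because $q^2\sqrt N\le T$.

On these events, smoothness shows that each update increases the error of $\hat J_f$ by $\lesssim H\gamma^2$. There are $q\le1/\gamma$ updates per epoch, so this error remains $\lesssim H\gamma$. A union bound over at most $4T$ events completes the proof. $\square$

### B.3 Proof of Lemma 5

We first exhibit a good candidate for (1). Put $z'=z-4H\nu\gamma$. Let $\theta'\in\Theta$ be within $\gamma$ of $\theta^-$, and let $u$ be its direction from Assumption 4. In the rescaled coordinates $\|u\|\le\nu$. Lipschitz continuity and smoothness give
$$J_f(\theta^-)+\langle\nabla J_f(\theta^-),u\rangle\ge z-3H\gamma-H\gamma\nu\ge z'\quad\text{for both }f.\tag{8}$$

Consider the pairs $(t,\theta')\in[0,\eta]\times\Theta$ such that $\|\theta'-\theta^-\|\le\nu t$ and
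$$tJ_f(\theta^-)+\langle\nabla J_f(\theta^-),\theta'-\theta^-\rangle\ge tz'\quad\text{for both }f.$$
They form a compact set containing $(0,\theta^-)$. By (8), any such pair with $t<\eta$ extends to $(t+h,\theta'+hu)$ for small $h>0$. Hence the set contains a pair with $t=\eta$.

Let $e$, with $H\gamma\le e\lesssim H\gamma$, be a deterministic bound on the errors in Lemma 4. The objective of (1) differs from its exact version by at most $(\eta+\gamma)e\le2\gamma e$. Its maximizer therefore satisfies
$$\eta J_f(\theta^-)+\langle\nabla J_f(\theta^-),\theta-\theta^-\rangle\ge\eta z'-4\gamma e\quad\text{for both }f.$$
Smoothness costs a further $H\gamma^2/2$, so $J_f(\theta)\ge(1-\eta)J_f(\theta^-)+\eta(z-9\nu e)$. Take the minimum over $f$ and set $\xi=9\nu e$. $\square$

### B.4 Proof of Theorem 1

**Concentration.** Let $\theta_t$ be the parameter played at time $t$, and define $\zeta_t$ by (2) with this parameter. By Lemma 6, with probability at least $1-2T^{-8}$, we have $|\sum_{t\in I}\zeta_t|\le6H\sqrt{\ell|I|}$ for both $r$ and $c$ and all intervals $I\subseteq[0,T)$.

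A *segment* of phase $n$ is either its initial scoring run or one trial. It lasts at most $2n$ steps and has at most $\sqrt{\ell n/3}$ policy changes. The value terms in (2) telescope between changes. Thus every interval $I$ within a segment satisfies, for $g\in\{r,c,f_0,f_1\}$,
$$\Big|\sum_{t\in I}\big(g(s_t,a_t)-J_g(\theta_t)\big)\Big|\le6H\sqrt{2\ell n}+H\big(1+\sqrt{\ell n/3}\big)\le D_n.\tag{9}$$
In particular, every score is within $D_n/n$ of the corresponding value of $\Phi$.

**Choice of a triple.** Let $\nu\in[\chi,2\chi)$ be a power of two and put $n'=n/(3\ell^3\nu^2)$. If $n'<1$, then $\chi^2\mathcal E(n)\gtrsim1$, and the claim for $\vartheta_n$ and $\vartheta_{2n}$ follows from $z-\Phi\le2$. Otherwise there are two cases.

- If $[\tau,(n')^{2/5}]$ contains a power of four, let $N$ be the least one. Let $q$ be the largest power of two with $q^2N^{5/2}\le n'$. Then $1/(q\sqrt N)\le2N^{3/4}/\sqrt{n'}$ and $N\le\min\{4\tau,(n')^{2/5}\}$.
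- If it does not, then $4\tau>(n')^{2/5}$. Take $q=1$ and the largest power of four $N\le(n')^{2/5}$. Then $1/(q\sqrt N)\le2(n')^{-1/5}$.

In both cases the triple is admissible, and Lemma 5 holds with
$$\xi\lesssim H\nu\,\mathcal E(n')\lesssim H\chi^2\mathcal E(n).$$
Apply Lemma 4 to this trial, continued for the analysis as though it were never abandoned. Over all phases, and together with (9), the failure probability is at most $6T^{-8}\le1/T$.

**Progress in a completed phase.** If $\Phi(\vartheta_n)\ge z-\xi$, the selection rule gives $\Phi(\vartheta_{2n})\ge z-\xi-2D_n/n$.

Otherwise, Lemma 5 shows that every iterate of the chosen trial has $\Phi\ge\Phi(\vartheta_n)$. By (9), the sum in the stopping rule never exceeds $2n(D_n/n)+D_n=3D_n$, so the trial is completed. Since $Kq\eta=\ell$, its output has $\Phi\ge z-\xi-2e^{-\ell}$. In either case,
$$z-\Phi(\vartheta_{2n})\le\xi+2e^{-\ell}+2D_n/n\lesssim H\chi^2\mathcal E(2n).$$

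We have shown that $J^*-J_{\mathrm L}(\vartheta_n,\lambda)\le\varepsilon+\tilde{\mathcal O}(H\chi^2\mathcal E(n)/\delta)$ for $\lambda\in\{0,2/\delta\}$. The case $\lambda=0$ is the reward bound. For the cost bound, subtract $J^*-J_{\mathrm L}(\vartheta_n,\lambda^*)\ge0$ (Lemma 7) from the case $\lambda=2/\delta$, and use $2/\delta-\lambda^*\ge1/\delta$. $\square$

## C Proofs for the Regret and Violation Analysis

### C.1 Proof of Theorem 2

Work on the event from the proof of Theorem 1. The stopping rule ensures $\sum_t(\hat\Phi-f(s_t,a_t))\le3D_n+2$ over any trial, including one cut off at time $T$. Together with (9), this shows that every segment of phase $n$ satisfies
$$\sum_t\big(z-f(s_t,a_t)\big)\le2n\,[z-\Phi(\vartheta_n)]_++6D_n\lesssim H\chi^2n\,\mathcal E(n).$$
There are $\mathcal O(\ell^4)$ segments, and $n\mathcal E(n)$ is increasing. Put $R_T=H\chi^2T\mathcal E(T)$. Summing and multiplying by $3/\delta$ gives
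$$\mathrm{Reg}_T+\lambda\mathrm{Vio}_T\le T\varepsilon+\tilde{\mathcal O}(R_T/\delta)\qquad\text{for }\lambda\in\{0,2/\delta\}.\tag{10}$$
The case $\lambda=0$ is the regret bound.

Next, Lemma 7 and (9) give $\mathrm{Reg}_T+\lambda^*\mathrm{Vio}_T\ge-\tilde{\mathcal O}(R_T/\delta)$. Subtract this from (10) with $\lambda=2/\delta$ and divide by $2/\delta-\lambda^*\ge1/\delta$. This proves the violation bound. Both quantities are at most $T$, so the failure event adds at most $1$ to their expectations. $\square$

### C.2 Proof of Theorem 3

The instance hides a tree of keys that must be found in order. Each leaf key is visible only through a very weak reward signal, and most of the attainable gain comes from the last key.

#### C.2.1 Parameters

Let $C_1$ and then $C_2$ be sufficiently large absolute integers. Exponents written $\mathcal O(1)$ do not depend on them. Set
$$b=\lceil e^{\sqrt{\ln T}}\rceil,\qquad\mu=\frac1{4b+4},\qquad n_j=b^{C_1}\mu^{-2j},\qquad\varrho_j=b^{-4}\mu^j .$$
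Let $m$ be the largest integer with $6(m+1)b^2n_m\le T^\beta$, and put
$$d=(m+1)b^2,\qquad M=dn_m,\qquad\Delta=\min\Big\{\mu^mb^{-C_2},\ \frac{\mu^{-m}b^{m/2}}{20\sqrt T}\Big\}.$$
We have $m\le\sqrt{\ln T}$ and $b\le1/\mu\le8b$. Hence $\mu^{-m}$ and $b^m$ are both $T^{\beta/2-o(1)}$. Since $\beta\le2/5$,
$$\Delta=T^{3\beta/4-1/2-o(1)}.\tag{11}$$

#### C.2.2 A function on a tree

Split $x\in\mathbb R^d$ into *registers* $x_{j,i}\in\mathbb R^b$, for $0\le j\le m$ and $1\le i\le b$. Consider the $b$-ary tree of depth $m$ with root $o$, and write $\alpha i$ for the $i$th child of $\alpha$. An $i$th child at depth $j$ uses the register $x_{j,i}$, and the root uses $x_{0,1}$. Denote the register of $\alpha$ by $x_{[\alpha]}$.

Each node has a *key* $v_\alpha\in\{\pm1\}^b$. Fix a smooth map $\mathrm{cl}:\mathbb R\to[-2,2]$ with bounded derivatives that is the identity on $[-1,1]$. Apply it coordinatewise and define
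$$y_\alpha(x)=\langle v_\alpha,\mathrm{cl}(x_{[\alpha]})\rangle/b\in[-2,2].$$
Fix a smooth nondecreasing $\sigma$ that equals $0$ below $1/5$ and $1$ above $2/5$. Put
$$\bar\sigma(y)=\sigma(y-2/5),\qquad h(y)=(y+2)/4,\qquad Q_{\alpha,i}=\prod_{k\le i}\bar\sigma(y_{\alpha k}).$$
Define recursively
$$\Psi_\alpha=\sigma(y_\alpha)h(y_\alpha)+\mu(1-\sigma(y_\alpha))\Big[\sum_{i=1}^bQ_{\alpha,i-1}\Psi_{\alpha i}+Q_{\alpha,b}\,h(y_\alpha)\Big].$$
At a leaf, the sum is empty and $Q_{\alpha,b}=1$.

By induction $\Psi_\alpha\in[0,1]$, so $\mu$ times the bracket is at most $1/4$. Also, $h\ge1/2$ wherever $\sigma'\ne0$. Viewed as a function of the variables $y$, $\Psi_\alpha$ is therefore nondecreasing in each of them, and
$$\partial\Psi_\alpha/\partial y_\alpha\ge\tfrac14\big[\sigma(y_\alpha)+\mu(1-\sigma(y_\alpha))Q_{\alpha,b}\big].\tag{12}$$

**Claim.** Let $x\in[-1,1]^d$ and $y_\alpha(x)<4/5$. There is a node $\alpha'$, lying $k\ge0$ levels below $\alpha$ in its subtree, such that the direction $u=v_{\alpha'}-x_{[\alpha']}$ on its register satisfies
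$$\partial_u\Psi_\alpha\ge(\mu/2)^{k+1}/20 .$$
If $\sigma(y_\alpha)\ge1/2$, we can and do take $\alpha'=\alpha$.

*Proof.* We use induction from the leaves. If $\sigma(y_\alpha)\ge1/2$ or $Q_{\alpha,b}=1$, take $\alpha'=\alpha$. Then (12) is at least $\mu/8$, and $\partial_uy_\alpha=1-y_\alpha\ge1/5$.

Otherwise $1-\sigma(y_\alpha)>1/2$, and there is a first child $\alpha i$ with $y_{\alpha i}<4/5$. It has $Q_{\alpha,i-1}=1$. Take the node and direction given by induction for this child. It suffices to show that $\partial_u\Psi_\alpha\ge(\mu/2)\partial_u\Psi_{\alpha i}$.

If $\alpha'=\alpha i$, then among the variables of $\Psi_\alpha$ only $y_{\alpha i}$ changes. It increases, so monotonicity gives the inequality. If $\alpha'$ is deeper, then $y_{\alpha i}<2/5$. The terms of later children vanish because $Q_{\alpha,i}=0$. Earlier children have $\sigma=1$, so their terms do not depend on deeper registers. The inequality follows again. $\square$

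Unrolling the recursion gives
$$\Psi:=\Psi_o+b\,\bar\sigma(y_o)=\sum_{j=0}^m\mu^jU_j,$$
where, with $\Omega_o=1$ and $\Omega_{\alpha i}=\Omega_\alpha(1-\sigma(y_\alpha))Q_{\alpha,i-1}$,
$$U_j=\sum_{\mathrm{depth}(\alpha)=j}\Omega_\alpha\big[\sigma(y_\alpha)+\mu(1-\sigma(y_\alpha))Q_{\alpha,b}\big]h(y_\alpha)+\mathbf 1_{j=0}\,b\,\bar\sigma(y_o).\tag{13}$$
The function $U_j$ involves only registers of depth at most $j+1$.

Near any point, at most one node per depth has $\Omega_\alpha(1-\sigma(y_\alpha))$ not identically zero. Indeed, for a child $\alpha i$ this requires the same property of $\alpha$, together with $y_{\alpha i}\le2/5$ and $y_{\alpha k}\ge3/5$ for all $k<i$. So the sum in (13) locally has at most $b$ nonzero terms. Each lies in $[0,1]$ and is built from $\mathcal O(mb)$ factors in $[0,1]$ with bounded derivatives. It follows that $0\le U_0\le b+1$ and $0\le U_j\le b$ for $j\ge1$. All first and second partial derivatives of $U_j$ are bounded by $b^{\mathcal O(1)}$.

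#### C.2.3 The CMDP

The actions are $\pm1$, and $c\equiv1$. The state consists of a clock modulo $M$, the last $2M$ actions, and a bit. The reward is the bit. The initial state is fixed and has bit $0$. When the clock equals $i$ modulo $d$, let
$$\pi_\theta(\pm1|s)=(1\pm\theta_i)/2 .$$
For a coordinate $i$ in a register of depth $k$, write $\theta_i=\varrho_kx_i$. Let $\Theta$ be the box $x\in[-1,1]^d$.

For each $j\le m$, divide the clock cycle into windows of length $dn_j$. From the last completed window, form $\hat x^{(j)}(s)\in\mathbb R^d$ by averaging the $n_j$ actions of each coordinate and dividing by its $\varrho_k$. The next bit is $1$ with probability
$$p(s)=\frac12+\Delta\sum_{j=0}^m\mu^jU_j\big(\hat x^{(j)}(s)\big).$$
Note that $1/2\le p(s)\le1/2+(b+2)\Delta\le3/4$.

Let $\bar U_j(x)$ be the mean of $U_j(\hat x^{(j)})$ for a window played under $\pi_\theta$. Then
$$J_r(\theta)=\frac12+\Delta\sum_j\mu^j\bar U_j(x).$$

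#### C.2.4 Verification of the assumptions

*Scores and Slater condition.* With $G=4$, every point of $\Theta^+$ has $|\theta_i|\le1/2$. Thus $G=B=4$ is valid. Clearly $\delta=1$.

*Mixing.* After $2M+1$ steps, the law of the state depends only on the clock. All but $3M$ of the first $N$ steps therefore form complete cycles whose average law does not depend on the start. Hence $\tau\le6M\le T^\beta$.

*Span.* From any start, $U_j(\hat x^{(j)}(s_t))$ has mean $\bar U_j(x)$ once $t\ge2dn_j$. So $V(s)=\sum_{t\ge0}(\mathbf E_s\,r(s_t,a_t)-J_r(\theta))$ is a finite sum and solves the equation in Assumption 2. For large $C_2$,
$$|V|\le1+\Delta\sum_j\mu^j(b+1)\,2dn_j\le1+\Delta\mu^{-m}b^{C_1+\mathcal O(1)}\le2 .$$
After a shift, this gives $H=4$.

*Smoothness.* For independent signs $a_1,\dots,a_n$ with mean $t$, and an independent uniform variable $\upsilon$ on $[-1,1]$, direct differentiation gives
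$$\frac{\mathrm d}{\mathrm dt}\mathbf E\,\varphi\Big(\frac{a_1+\dots+a_n}n\Big)=\mathbf E\,\varphi'\Big(\frac{a_1+\dots+a_{n-1}+\upsilon}n\Big).\tag{14}$$
Applying (14) twice bounds the second partial derivatives of $\bar U_j$ in $\theta$ by $b^{\mathcal O(1)}\varrho_{j+1}^{-2}$. Hence $\|\nabla^2J_r\|\le\Delta\mu^{-m}b^{\mathcal O(1)}\le1$ on $\Theta^+$.

*Gradient domination.* Each coordinate of $\hat x^{(j)}$ used by $U_j$ has mean absolute error at most $3/(\varrho_{j+1}\sqrt{n_j})=b^{\mathcal O(1)-C_1/2}$. This remains true when one action is replaced as in (14). For large $C_1$, with derivatives taken in $x$,
$$|\bar U_j-U_j|+\sum_{i=1}^d|\partial_i\bar U_j-\partial_iU_j|\le b^{-4}.\tag{15}$$

If $y_o(x)\ge4/5$, then $\Psi(x)\ge b+1/2$, and (15) gives $J_r(\theta)\ge1/2+b\Delta$. Such points exist, so
$$\varepsilon:=J^*-\tfrac12-b\Delta\in[0,2\Delta].\tag{16}$$
At these points, Assumption 4 holds with the zero direction.

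If $y_o(x)<4/5$, take the direction $u$ given by the Claim at the root, and let $k$ be the depth of its register. It is feasible and its entries are bounded by $2$. Only the $U_j$ with $j\ge k-1$ depend on this register, and the term $b\bar\sigma(y_o)$ does not decrease along $u$. By (15) and $2^m\le b^{\ln2}$, for large $T$,
$$\partial_u\sum_j\mu^j\bar U_j\ge\frac{(\mu/2)^{k+1}}{20}-4\mu^{k-1}b^{-4}\ge\mu^kb^{-2}.$$
In the coordinates $\theta$, this direction has length at most $2\sqrt b\,\varrho_k$. After it is normalized to length one, the derivative of $J_r$ along it is at least $\Delta b^{3/2}/2\ge b\Delta$. Since $J_r\ge1/2$ and $J_c\equiv1$, Assumption 4 holds with $\kappa=1$.

#### C.2.5 The keys are found slowly

Draw the keys independently and uniformly. Say that $x$ *hits* $\alpha$ if $y_\alpha(x)>1/5$. Say that a state hits $\alpha$ if one of its $m+1$ vectors $\hat x^{(j)}$ does. By Hoeffding's inequality, a state independent of $v_\alpha$ hits $\alpha$ with probability at most
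$$p_0=(m+1)e^{-b/200}.$$

List the nodes as $\alpha_1,\dots,\alpha_R=o$ in post-order, so that the subtrees of the children come from left to right and precede their parent. Note that $R\le T$. Let $U_j^k$ be (13) with $\sigma(y_{\alpha_i})$ and $\bar\sigma(y_{\alpha_i})$ replaced by zero for all $i>k$. Its values obey the same bounds as those of $U_j$, and it equals $U_j$ at any point that hits no node after $\alpha_k$.

For $i\ge2$, the product $\Omega_{\alpha_i}Q_{\alpha_i,b}$ contains the factor $\bar\sigma(y_{\alpha_{i-1}})$. To see this, note that the predecessor of an internal node is its last child. The predecessor of a leaf is the left sibling of that leaf or of one of its ancestors. Two facts follow.

1. The functions $U_j^k$ depend only on the first $k+1$ keys.
2. If $\alpha_{k+1}$ is a leaf, its key enters only one summand of $U_m^k$, and that summand lies in $[0,1]$.

Define an auxiliary process with a counter $k$, initially $0$. At each step, increase $k$ by one if the current state hits $\alpha_{k+1}$. Then draw the next bit using $U_j^k$ in place of $U_j$.

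Couple this process with the real one. They agree until a state hits some $\alpha_i$ with $i\ge k+2$, where $k$ is the counter before its update. By fact 1, those keys are still uniform given the auxiliary history. The coupling thus fails within $T$ steps with probability at most $TRp_0\le1/T$.

Suppose the counter has just reached $k$ and $\alpha_{k+1}$ is a leaf. Its key has not yet been used. Put $n_*=\lceil4T/b^m\rceil\le8T/b^m$, and freeze the counter for the next $n_*$ steps. This does not change the law of the first hit of $\alpha_{k+1}$. If necessary, extend the learner arbitrarily beyond time $T$.

If the summand in fact 2 is deleted, the trajectory is independent of the key. A hit then has probability at most $(n_*+1)p_0\le1/4$. Restoring the summand changes each Bernoulli parameter by at most $\Delta\mu^m$, within $[1/2,3/4]$. For each fixed key, the relative entropy is therefore at most $6(\Delta\mu^m)^2$ per step. By the chain rule and Pinsker's inequality, the hitting probability changes by at most
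$$\sqrt{3n_*}\,\Delta\mu^m\le\sqrt{24}/20<1/4 .$$

Thus, conditionally on the past, each of the $b^m$ leaves delays the counter by at least $n_*$ steps with probability at least $1/2$. By the Azuma–Hoeffding inequality, the total delay is at least $b^mn_*/4\ge T$, except with probability $e^{-b^m/8}$. So the real process hits the root before time $T$ with probability at most $1/T+e^{-b^m/8}$.

At a state that does not hit the root,
$$p(s)\le\frac12+\Delta\Big(\mu+\frac{b\mu}{1-\mu}\Big)\le\frac12+\frac\Delta3 .$$
For large $T$, the expected total reward is consequently at most $T/2+T\Delta$. Some fixed choice of keys satisfies the same bound. For that choice, (16) gives
$$\mathbf E[\mathrm{Reg}_T]\ge Tb\Delta/2,\qquad T\varepsilon\le2T\Delta\le\frac4b\,\mathbf E[\mathrm{Reg}_T].$$
Together with (11), this proves the theorem. $\square$

## D Some Auxiliary Lemmas for the Proofs

**Lemma 6** [24]. Let $p\ge2$, and let $X,Y\in L^p$ be random vectors with $\mathbf E[Y|X]=0$. Then
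$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .$$
In particular, martingale differences satisfy $\|\sum_iY_i\|_p^2\le p\sum_i\|Y_i\|_p^2$.

The cited result is for real variables. The vector case follows by taking inner products with an independent standard Gaussian vector, which multiplies all $L^p$ norms by the same constant. We obtain tail bounds from it through Markov's inequality: $\Pr(\|X\|>2\|X\|_\ell)\le2^{-\ell}\le T^{-10}$.

**Lemma 7.** Under Assumption 3, there is $\lambda^*\in[0,1/\delta]$ such that $J_r^\pi+\lambda^*J_c^\pi\le J^*$ for every stationary policy $\pi$.

*Proof.* The problem defining $J^*$ is convex and has a Slater point, so Lagrange duality provides such a $\lambda^*\ge0$. At the Slater policy, the inequality gives $\lambda^*\delta\le1$. $\square$

**Lemma 8.** The following statements hold, with all constants taken uniformly over $\Theta^+$.

(a) An ergodic CMDP with mixing time $t_{\rm mix}$ has $\tau\le4t_{\rm mix}$.

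(b) In a unichain CMDP, suppose that a target drawn from the stationary law is reached from any state in expected time at most $C\ge1$. Then $\tau\le\lceil4C\rceil$. This expected time is at most $C_{\rm hit}+C_{\rm tar}$ in the notation of [3].

(c) If $\tau<\infty$, Assumption 2 holds with $H=2\tau$.

*Proof.* (a) Two rows of $(P^{\pi_\theta})^t$ are within total variation distance $2^{-\lfloor t/t_{\rm mix}\rfloor}$. These distances sum to at most $2t_{\rm mix}$.

(b) The chain is stationary from the moment it reaches the target. Shifting a window of length $N$ to that moment changes its expected occupation law by at most $C/N$ in total variation. Two rows of $\bar P_N^\theta$ are thus within $2C/N$.

(c) Let $g^\theta(s)=\sum_a\pi_\theta(a|s)g(s,a)$. The series $\tilde V=\sum_{k\ge0}(\bar P_\tau^\theta)^k(g^\theta-J_g(\theta))$ converges and has span at most $4$. Set $V=\frac1\tau\sum_{t<\tau}\sum_{j<t}(P^{\pi_\theta})^j\tilde V$. Its span is at most $2\tau$, and
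$$(I-P^{\pi_\theta})V=(I-\bar P_\tau^\theta)\tilde V=g^\theta-J_g(\theta).\qquad\square$$
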